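# A Short Probabilistic Analysis of Progressive Interval Heuristics for Multi-Item Capacitated Lot Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Federgruen and Meissner (2005) that strict partitioning heuristics for multi-item capacitated lot sizing are asymptotically optimal with probability one. As in their paper, the cost parameters lie between fixed positive bounds, the aggregate demand and capacity pairs are i.i.d., demand has a finite exponential moment, and mean capacity exceeds mean demand. The proof combines one splicing argument with the ergodic theorem. It allows any interval length that tends to infinity.

We also correct the theorem's running time clause. For $N$ items and $T$ periods, with the composition of the reserve stock fixed in advance, we obtain $NT^{1+o(1)}$ time. This uses either shorter intervals solved exactly, or the original intervals solved with an almost surely negligible total error. Solving the original intervals exactly, on all instances, in polynomial time would contradict the Exponential Time Hypothesis.

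## 1 Introduction

This paper revisits the probabilistic analysis of the following problem (P). Known demands for $N$ items must be met over $T$ periods without backlogging. The items share an order capacity and a setup cost in each period, and they incur linear order and holding costs. A *progressive interval heuristic* solves (P) over $J$ successively longer horizons and freezes earlier decisions as it goes. The *strict partitioning* (SP) heuristic adds $\tau$ periods at a time and freezes all earlier decisions. The *expanding horizon* (EH) heuristic freezes only the setups.

The main result of Federgruen and Meissner (2005), their Theorem 1, concerns (SP) with $\tau=\eta\lceil\log T\rceil^{\zeta}$, where $\eta>0$ and $\zeta>1$. Under the probabilistic model recalled in §2, it asserts that the heuristic is almost surely (a.s.) asymptotically optimal and can be designed to run in $O(NT^{1+\zeta}\log\log T)$ time. Their proof transforms an optimal solution in two phases. The first phase relies on the worst case analysis of Federgruen et al. (2007). The second needs the exponential tail of a Lindley process and a large deviation bound on the age of the reserve stock.

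We prove the optimality assertion under the same assumptions, for every progressive interval heuristic with $J=o(T)$. The idea is as follows. Since holding costs are bounded away from zero, an optimal plan holds little stock in most periods. At most of these periods, its stock can be reproduced from the spare capacity of a few preceding periods. The heuristic could therefore join the optimal plan early in each interval and leave it near the end. The periods left over have small density, so a crude bound on their cost is enough. We need no estimate of the age of the stock and no separate correction of its composition.

The running time assertion needs a correction. Its derivation allows $2^\tau$ nodes per interval, which is superpolynomial in $T$ when $\zeta>1$. The stated bound is what that count gives for $\tau=\zeta\log_2T$. We meet the stated bound in two ways: with a smaller $\tau$ and exact interval solutions, and with the original $\tau$ and interval solutions whose total error is $o(T)$ a.s. Both designs fix the composition of the reserve stock in advance. We do not obtain the bound with the original $\tau$ *and* exact interval solutions. As a worst case bound, that combination is impossible unless the Exponential Time Hypothesis fails.

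We close the introduction with the sources of our ideas. Federgruen and Meissner's is the closest work, and the only earlier proof we know. The heuristics, and the strategy of turning an optimal plan into one available to the heuristic, come from Federgruen et al. (2007); see also Federgruen and Tzur (1999). Partitioning and patching in probabilistic analysis go back to Karp (1977). Decomposition at periods with zero stock is classical (Wagner and Whitin 1958, Florian and Klein 1971). The representation of the reserve stock as a maximum of partial sums is that of Loynes (1962). Our hardness proof follows the pattern of Florian et al. (1980).

In §2 we describe the model and the heuristics. §3 proves asymptotic optimality and the running time bounds, and §4 treats the exact solution of long intervals. Limited shelf lives are not considered.

## 2 The model and the heuristics

In period $t$, item $i$ has demand $d_{it}\ge0$, unit order cost $c_{it}$ and unit holding cost $h_{it}$. The setup cost is $K_t$, the capacity is $C_t\ge 0$, and $D_t=\sum_i d_{it}$. A *plan* consists of orders $x_{it}\ge0$, setups $Y_t\in\{0,1\}$ and stocks $I_{it}\ge0$ with

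$$I_{i0}=0,\qquad I_{it}=I_{i,t-1}+x_{it}-d_{it},\qquad \sum_i x_{it}\le C_tY_t .$$

Its cost in period $t$ is $K_tY_t+\sum_i(c_{it}x_{it}+h_{it}I_{it})$. Problem (P) asks for the minimum total cost $z^*$ over periods $1,\dots,T$. We write $I_t=\sum_iI_{it}$ and $(s,t]=\{s+1,\dots,t\}$. The sum of the $D_r$ over $(s,t]$ is $D(s,t]$, and likewise for $C$ and $d_i$.

The data satisfy:

**(A)** All cost parameters lie in a fixed interval $[\alpha,\beta]$ with $\alpha>0$. The pairs $(D_t,C_t)$, $t\ge1$, are independent copies of a pair $(D,C)$ with $0<E(D)<E(C)$ and $E\exp(\theta D)<\infty$ for some $\theta>0$.

Nothing else is assumed about the costs or about the division of $D_t$ among the items.

Let $S_t=C(0,t]-D(0,t]$. Every plan for $(0,T]$ holds at least the *reserve stock*

$$I^0_t=\max_{t\le u\le T}(S_t-S_u)$$

at the end of period $t$. Note that $I^0_{t-1}=(D_t-C_t+I^0_t)^+$. If $I_0^0>0$, the instance is infeasible and, following Federgruen and Meissner, its optimality gap is defined as zero. From now on we assume $I_0^0=0$.

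The *just-in-time plan* orders $\min(C_t,D_t+I^0_t)=D_t+I_t^0-I^0_{t-1}$ units in period $t$ and allocates them to the demands in order of due date. It is feasible, its aggregate stock is $I_t^0$, and it can be computed in $O(NT)$ time. Call $t\le T$ a *cut* if $I_t^0=0$. Thus $T$ is a cut, and the just-in-time plan has no stock at any cut.

To *trim* a plan at $t$ is to cap the cumulative orders of each item $i$ at $d_i(0,t]$, keeping the setups. This gives a plan for $(0,t]$ that ends without stock. No order or stock increases, and nothing changes up to any earlier period that ended without stock.

A *progressive interval heuristic* uses horizons $0=T_0<T_1<\dots<T_J=T$. Iteration $\ell$ finds a cheapest plan for $(0,T_\ell]$, of cost $v_\ell$, subject to a boundary condition and with some variables frozen at their values from iteration $\ell-1$. The frozen variables are the orders and stocks up to some period $t_\ell\le T_{\ell-1}$, together with some or all of the setups up to $T_{\ell-1}$. We put $v_0=0$ and $z^H=v_J$. Both (SP) and (EH) use increments $T_\ell-T_{\ell-1}=\tau$, except possibly the last, and freeze all setups up to $T_{\ell-1}$. (SP) has $t_\ell=T_{\ell-1}$ and (EH) has $t_\ell=0$.

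The boundary condition is the one in Federgruen and Meissner's description of the class:

**(B1)** The plan can be extended to a plan for $(0,T]$.

For (SP) we also allow a simpler rule, which we use for the running time bounds:

**(B2)** The stock of each item at $T_\ell$ equals that of the just-in-time plan.

Their formulation expresses (B1) by the aggregate constraints $I_t\ge I_t^0$. For $N>1$ these are weaker, since the reserve could be held in the wrong item and leave a later iteration infeasible. If a run of (SP) under the aggregate constraints does finish, however, each of its interval solutions satisfies (B1). It is then also a run under (B1), so our analysis covers it.

We need only one property of the heuristics.

**Lemma 1** *The solution of iteration $\ell$ extends to a plan $p_\ell$ for $(0,T]$ that has no stock at any cut $b\ge T_\ell$.*

**Proof.** Under (B2), or for $\ell=0$, continue with the just-in-time plan. Under (B1), let $b_\ell$ be the first cut at or after $T_\ell$. Take any extension, trim it at $b_\ell$, and continue with the just-in-time plan.

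We must check that the trimming changes nothing in $(0,T_\ell]$. By induction, iteration $\ell-1$ orders at most $d_i(0,b_{\ell-1}]\le d_i(0,b_\ell]$ units of item $i$, so no frozen variable changes. The trimmed plan is therefore admissible in iteration $\ell$. Cancelling any order in $(0,T_\ell]$ would make it strictly cheaper, which contradicts optimality. ■

## 3 Almost sure asymptotic optimality

We use Birkhoff's ergodic theorem in the following form (Breiman 1992, Chapter 6). If $\xi_1,\xi_2,\dots$ are i.i.d. and $f(\xi_1,\xi_2,\dots)$ is integrable, then $T^{-1}\sum_{t\le T}f(\xi_t,\xi_{t+1},\dots)$ converges a.s. to its mean.

**Theorem 1** *Assume (A). For every progressive interval heuristic of §2 with $J=o(T)$,*

$$\lim_{T\to\infty}\frac{z^H-z^*}{z^*}=0\quad\text{a.s.}$$

*In particular, this holds for (SP) and (EH) whenever $\tau\to\infty$, and hence for $\tau=\eta\lceil\log T\rceil^\zeta$.*

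**Proof.** Fix an optimal plan. Let $I^*_{it}$ and $I^*_t$ be its stocks and $z^*(s,t]$ its cost over $(s,t]$.

*Step 1: a crude bound on the cost of a period.* Since $S_u\to\infty$ a.s., the sequence $S_t,S_{t+1},\dots$ attains its minimum. Let $a_t$ be the first index at which it does, and put

$$w_t=\beta\bigl(1+2D(t-1,a_t]\bigr).$$

For $t\le T$, the period $\min(a_t,T)$ is a cut. A plan with no stock at this cut orders at most $D(t-1,a_t]$ units in period $t$ and holds at most as many. Its cost in period $t$ is then at most $w_t$, even if it pays the setup. This applies to $p_\ell$ in every period after $T_\ell$. It also applies to the just-in-time plan in every period, so

$$\alpha\sum_{t\le T}I_t^*\le z^*\le\sum_{t\le T}w_t. \tag{1}$$

By (A), $\rho=E\exp(\theta(D-C))<1$ for small $\theta>0$. Hence $\Pr[a_0=n]\le\Pr[S_n\le0]\le\rho^n$, and the Cauchy–Schwarz inequality gives

$$E\,D(0,a_0]\le\sum_{n\ge1}n\sqrt{E(D^2)}\,\rho^{n/2}<\infty .$$

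Thus $w_t$ is a fixed integrable function of $(D_r,C_r)_{r\ge t}$.

*Step 2: joining the optimal plan.* Fix an integer $m\ge1$. Call a period $t\le T-m$ *good* if

$$I^*_{t+m}\le\sqrt m\qquad\text{and}\qquad S_u-S_t\ge\sqrt m\ \text{ for all }u\ge t+m,$$

and *bad* otherwise. Since $S_{a_t}\le S_t$, a good period $t$ satisfies

$$t\le a_t<t+m\qquad\text{and}\qquad S_{t+m}-S_{a_t}\ge I^*_{t+m}. \tag{2}$$

Consider the interval $(s,e]=(T_{\ell-1},T_\ell]$ and the plan $p=p_{\ell-1}$. Let $g$ and $g'$ be the first and last good periods in $(s,e-m]$, and put

$$R_\ell=(s,g+m]\cup(g',e].$$

If there is no such period, put $R_\ell=(s,e]$. In either case, all but at most $2m+1$ periods of $R_\ell$ are bad. We claim that

$$v_\ell-v_{\ell-1}\le z^*(s,e]+\sum_{t\in R_\ell}w_t+\beta(m+1)\sqrt m. \tag{3}$$

Any plan that agrees with $p$ through period $s$ and has the same stocks as $p$ at $e$ is admissible in iteration $\ell$. It therefore suffices to find one whose cost over $(s,e]$ is at most the right side of (3). If $R_\ell=(s,e]$, take $p$ itself. Otherwise $g+m<g'$, and (2) gives

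$$s<a_g<g+m<a_{g'}<e .$$

Both $a_g$ and $a_{g'}$ are cuts, so $p$ has no stock at either. We change $p$ between them as follows.

1. Trim $p$ at $g+m$ and pay every setup in $(a_g,g+m]$. The orders in these periods now total $D(a_g,g+m]$, which leaves $S_{g+m}-S_{a_g}$ units of capacity unused.
2. Use this capacity to order $I^*_{i,g+m}$ extra units of each item $i$, as (2) permits. The stocks at $g+m$ are now those of the optimal plan.
3. Follow the optimal plan through $a_{g'}$, trim at $a_{g'}$, and resume $p$.

There are at most $\sqrt m$ extra units, and each costs at most $\beta(m+1)$ through period $g+m$. Apart from them, each period $t$ in $(s,g+m]\cup(a_{g'},e]\subseteq R_\ell$ costs at most $w_t$. The remaining periods cost no more than in the optimal plan. This proves (3).

*Step 3: averaging.* Let $B$ be the number of bad periods. Sum (3) over $\ell$ and use $w_t\le L+(w_t-L)^+$, where $L$ is any positive integer:

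$$z^H-z^*\le L\bigl(B+(2m+1)J\bigr)+\sum_{t\le T}(w_t-L)^++\beta(m+1)\sqrt m\,J .$$

By (1),

$$B\le\frac1{\alpha\sqrt m}\sum_{t\le T}w_t+\#\Bigl\{t\le T:\min_{u\ge t+m}S_u-S_t<\sqrt m\Bigr\}.$$

Put $q_m=\Pr[\min_{u\ge m}S_u<\sqrt m\,]$. By the strong law of large numbers, $q_m\to0$. Since $J=o(T)$, the ergodic theorem shows that, almost surely, for all $m$ and $L$,

$$\limsup_{T\to\infty}\frac{z^H-z^*}{T}\le L\Bigl(\frac{E(w_1)}{\alpha\sqrt m}+q_m\Bigr)+E(w_1-L)^+ .$$

Letting $m\to\infty$ and then $L\to\infty$ gives

$$z^H-z^*=o(T)\quad\text{a.s.} \tag{4}$$

Finally, $z^*\ge\alpha D(0,T]$, and $D(0,T]/T\to E(D)>0$ a.s. ■

Because $\tau$ may grow arbitrarily slowly, plain enumeration now gives the running time. We count arithmetic operations and comparisons. We use the result of Matsui (1993) that a transportation problem with $k$ sources and $n$ sinks can be solved in $O((k!)^2n)$ time.

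**Theorem 2** *Assume (A), and consider (SP) under (B2).*

*(a) With $\tau=\lceil\log\log T\rceil$ and exact interval solutions, the heuristic is a.s. asymptotically optimal and runs in $NT^{1+o(1)}$ time.*

*(b) With $\tau=\eta\lceil\log T\rceil^\zeta$, feasible solutions to all interval problems can be found in $NT^{1+o(1)}$ time, such that their total excess over the interval optima is $o(T)$ a.s. The resulting plan is a.s. asymptotically optimal.*

*Both time bounds hold on every instance, and both are $O(NT^{1+\zeta}\log\log T)$ for every $\zeta>0$.*

**Proof.** (a) The opening and closing stocks of each interval are prescribed. Net the opening stock against the earliest demands, and add the closing stock to the last period's demand.

For each of the at most $2^\tau$ setup patterns, what remains is a transportation problem. Its sources are the open periods $r$, with supplies $C_r$. Its sinks are the at most $N\tau$ net demands $(i,t)$, together with one sink for unused capacity. The route from $r$ to $(i,t)$ costs $c_{ir}+\sum_{r\le u<t}h_{iu}$ if $r\le t$, and it has a prohibitive cost otherwise.

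Solving all these problems and keeping the best feasible pattern in each interval takes $O(NT\,2^\tau(\tau!)^2)$ time. For $\tau=\lceil\log\log T\rceil$ this is $NT^{1+o(1)}$. Asymptotic optimality follows from Theorem 1.

(b) Divide each interval into pieces of length $\lceil\log\log T\rceil$, the last possibly shorter, and solve the pieces as in (a). This yields a feasible solution of every interval problem within the stated time. There are $o(T)$ pieces in all, so by (4) the total cost is $z^*+o(T)$ a.s. The interval optima sum to at least $z^*$. ■

**Remark.** (SP) under (B1) is also fast, almost surely. Each setup pattern gives a transportation problem on $(T_{\ell-1},b_\ell]$ in which the periods after $T_\ell$ are open and free of charge. Since $\Pr[a_t-t\ge n]\le\rho^n/(1-\rho)$, the Borel–Cantelli lemma gives $\max_\ell(b_\ell-T_\ell)=O(\log T)$ a.s. Brenner (2008) solves transportation problems in $O(nk^2(\log n+k\log k))$ time. With $\tau=\lceil\log_2T\rceil$, the exact heuristic therefore runs in $N\log(2N)\,T^2(\log T)^{O(1)}$ time a.s.

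## 4 Exact solution of long intervals

We now show that the error allowed in Theorem 2(b) cannot be removed while keeping a worst case polynomial bound. The Exponential Time Hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in $2^{o(n)}$ time. It implies that Subset Sum with $n$ numbers cannot be solved in time $2^{o(n)}$ times a polynomial in the input length (Etscheid et al. 2015, Lemma 3).

**Theorem 3** *Let $\tau=\eta\lceil\log T\rceil^\zeta$ with $\eta>0$ and $\zeta>1$. Unless ETH fails, no algorithm carries out (SP) with exact interval solutions in time polynomial in $T$ and the input length on all instances. This holds even for $N=1$, $D_t\in[0,2]$, $C_t\in[1,2]$ and cost parameters in $[1,2]$.*

These instances lie in the support of a model satisfying (A): take $(D,C)$ uniform on $[0,2]\times[1,2]$.

**Proof.** Let $u_1,\dots,u_n$ be positive integers with sum $W$, and let the integer $U\in[1,W]$ be the target. Put $\gamma=1/(2W)$ and $\varepsilon=\gamma/(4nU)$. All unit order and holding costs are 1. For $j=1,\dots,n$, create a pair of periods:

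| period | demand | capacity | setup cost |
|---|---|---|---|
| $2j-1$ | $0$ | $1+\varepsilon u_j$ | $1+\gamma u_j$ |
| $2j$ | $1$ | $1$ | $2$ |

Add $\varepsilon U$ to the demand of period $2n$. Append periods with no demand and with unit capacity and setup cost until $\min(\tau,T)\ge2n$. This requires only $T=2^{O(n^{1/\zeta})}=2^{o(n)}$. All demand lies in the first interval, so (SP) returns an optimal plan. We omit the variable order cost $n+\varepsilon U$, which is the same for all plans that end without stock.

Charge pair $j$ with its setup costs and with the holding cost $I_{2j-2}+I_{2j-1}$. The charge is always at least 2. It is at least $2+\gamma u_j$ if only the odd period is open, and at least 3 if both are open. Since $\varepsilon W<1$, the pairs must contain at least $n$ setups. Hence a plan that does not have exactly one setup per pair costs at least $2n+1$.

Now take one setup per pair. Let $A$ be the set of pairs that use the odd period, and put $u(A)=\sum_{j\in A}u_j$. This pattern is feasible if and only if $u(A)\ge U$. In that case its minimum cost is at least $2n+\gamma u(A)$, and it exceeds this value by at most $2n\varepsilon U=\gamma/2$, which bounds the cost of carrying the extra $\varepsilon U$ units.

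Since $\gamma(U+1)\le1$, the optimal cost is below $2n+\gamma(U+1)$ if and only if $u(A)=U$ for some $A$. A polynomial implementation of (SP) would thus decide Subset Sum in time $2^{o(n)}$ times a polynomial in the input length. ■

Theorem 3 is a worst case statement. It leaves open whether, under (A), intervals of this length can be solved exactly in almost surely polynomial time.
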